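\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{deff}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\vetu}{\boldsymbol{u}}
\newcommand{\vetx}{\boldsymbol{x}}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\ca}{\mathsf{a}}
\newcommand{\cb}{\mathsf{b}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\score}{sc}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mis}{mis}
\DeclareMathOperator{\Ent}{Ent}
\journal{}

\begin{document}
\begin{frontmatter}
\title{The Settling Time of Hypercomplex-Valued Exponential Correlation Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exponential correlation neural networks (ECNNs) are high-capacity associative memories that reach an equilibrium in both the synchronous and the asynchronous update mode. In this paper, we determine how long this can take. Fix a finite set of hypercomplex states of equal norm. Then the asynchronous ECNN with $N$ neurons either makes $O(N)$ state changes, no matter how many memories it stores, or can make exponentially many with $O(N^2)$ memories. A linear feasibility condition on the states decides which. For example, the complex-valued multistate ECNN with resolution factor $K\geq3$ is fast exactly when $K$ is odd. The synchronous ECNN can be exponentially slow for every such state set, and predicting the output of the slow models is PSPACE-hard. Long transients also occur with random memories. For $e^{RN}$ random bipolar memories, the longest synchronous transient has length $\exp(\Theta(\sqrt N))$ when $R$ is below an explicit threshold, and at most polynomial length above it.
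\end{abstract}
\end{frontmatter}

\section{Introduction}

The recurrent correlation neural networks of Chiueh and Goodman \cite{chiueh91} recall an item by repeatedly averaging the stored vectors, with weights that increase with their correlation to the current state. Exponential weights give the exponential correlation neural network (ECNN), whose capacity grows exponentially with the number of neurons. It is a forerunner of dense associative memories \cite{krotov16,demircigil17,lucibello24}. Valle and Lobo \cite{valle20} extended these networks to hypercomplex number systems, using the framework of \cite{castro20}, and showed that an energy decreases in both update modes. With finitely many states, the network therefore always settles. In their experiments, the asynchronous mode usually settled first.

The energy argument bounds the settling time only by the number of network states, which is exponential. For Hopfield networks, the question has a long history. Suitably designed symmetric weights produce exponential transients in both modes \cite{goles89} and can simulate polynomial-space computations \cite{orponen96}. Hebbian networks with polynomially many bipolar memories settle in polynomial time, because their weights are small integers \cite{goles85}, and much faster near a random memory \cite{komlos88}. For dense associative memories, the known estimates concern inputs close to a memory. They include one-step recall for exponential interactions \cite{chiueh91,demircigil17,lucibello24} and, under separation assumptions, recall in logarithmically many sweeps for polynomial interactions \cite{gaikwad26}. We know of no nontrivial upper or lower bound on the longest transient of an ECNN, even a bipolar one.

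In this paper, we determine the worst-case settling time for all finite state sets of equal norm. The table shows what Theorem \ref{thm:dichotomy} gives for the main multistate models of \cite{valle20}. It counts state changes, for a fixed exponent $\alpha>0$.
\begin{center}
\begin{tabular}{||l|c|c||}\hline\hline
Model & Asynchronous & Synchronous\\\hline\hline
Bipolar & $\Theta(N)$ & $2^{\Theta(N)}$\\
Complex multistate, $K$ odd & $\Theta(N)$ & $2^{\Theta(N)}$\\
Complex multistate, $K\geq4$ even & $2^{\Theta(N)}$ & $2^{\Theta(N)}$\\
Quaternion twin-multistate & $2^{\Theta(N)}$ & $2^{\Theta(N)}$\\
Split sign, dimension $\geq2$ & $2^{\Theta(N)}$ & $2^{\Theta(N)}$\\\hline\hline
\end{tabular}
\end{center}
The linear bounds hold for any number of memories. The exponential ones need only $O(N^2)$ memories, and come with PSPACE-hardness of recall (Theorem \ref{thm:pspace}). Moreover, the memories need not be designed. Theorem \ref{thm:random} shows that a bipolar ECNN with $e^{RN}$ \emph{random} memories has synchronous transients of length $\exp(\Theta(\sqrt N))$, and no longer, whenever $R<\alpha\tanh\alpha-\log\cosh\alpha$. Above this threshold, all transients have at most polynomial length.

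The paper is organized as follows. Section \ref{sec:basic} describes the networks, and Section \ref{sec:rules} builds the combinatorial device behind the lower bounds. Sections \ref{sec:main} and \ref{sec:random} treat arbitrary and random memories, respectively. Section \ref{sec:examples} contains examples and Section \ref{sec:concluding} the concluding remarks. An appendix discusses numerical precision.

\section{Basic Concepts on Hypercomplex-Valued ECNNs}\label{sec:basic}

A hypercomplex number system $\mathbb H$ with a reverse-involution $\tau$ carries the symmetric bilinear form $\B(p,q)=\mathrm{Re}\{\tau(p)q\}$ \cite{castro20,valle20}. We use only that $\mathbb H$ is a finite-dimensional real vector space with a symmetric bilinear form.

\begin{deff}[Regular state set]
A finite set $\St\subset\mathbb H$ with at least two elements is \emph{regular} if there is a number $b$ such that $\B(s,s)=b$ and $\B(s,t)<b$ for all distinct $s,t\in\St$.
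\end{deff}

When $\B$ is the Euclidean inner product, this says that the states have equal norm. Let $\mathcal D$ be the set of $h\in\mathbb H$ for which $\B(\cdot,h)$ has a unique maximizer on $\St$, and let $\phi(h)$ be that maximizer. Thus $\phi$ is the $\B$-function with codomain $\St$ and largest domain. Each set $\phi^{-1}(s)$ is an open cone containing $s$. We write
\[
\gamma=\min_{s\neq t}\big(b-\B(s,t)\big)>0,\qquad \Gamma=\max_{s,s',t}|\B(s-s',t)|,
\]
where the variables range over $\St$.

Given $\alpha>0$ and fundamental memories $\vetu^1,\ldots,\vetu^P\in\St^N$, the weights and activation potentials at $\vetx\in\St^N$ are
\begin{equation}\label{eq:model}
w_\xi(\vetx)=\exp\Big(\alpha\sum_{i=1}^N\B(u_i^\xi,x_i)\Big),\qquad h_i(\vetx)=\sum_{\xi=1}^Pw_\xi(\vetx)u_i^\xi .
\end{equation}
We may multiply all weights by a common positive constant without affecting anything below. Updating neuron $i$ replaces $x_i$ by $\phi(h_i(\vetx))$ if $h_i(\vetx)\in\mathcal D$, and leaves it unchanged otherwise.

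A \emph{step} updates some set of neurons simultaneously. In the \emph{synchronous} mode, each step updates all of them. In the \emph{asynchronous} mode, each step updates one, and every neuron is updated infinitely often. The \emph{cyclic} mode is the asynchronous mode that repeats the order $1,\ldots,N$. A step that changes the state is a \emph{move}, and we measure the settling time by the number of moves.

Let $Z(\vetx)=\sum_\xi w_\xi(\vetx)$, so that $-Z$ is a positive multiple of the energy in \cite{chiueh91,valle20}. Put $\psi(\eta)=e^\eta-1-\eta\geq0$. For a step from $\vetx$ to $\vetx'$, let $\eta_\xi=\alpha\sum_i\B(u_i^\xi,x_i'-x_i)$. Then
\begin{equation}\label{eq:energy}
Z(\vetx')-Z(\vetx)=\sum_\xi w_\xi(\vetx)\psi(\eta_\xi)+\alpha\sum_i\B\big(h_i(\vetx),x_i'-x_i\big).
\end{equation}
The last sum is positive for a move. Hence, the network never returns to a state it has left, and it makes fewer than $|\St|^N$ moves.

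\section{Rule Systems}\label{sec:rules}

We first obtain long computations in a simpler model, in which a memory may leave some variables unspecified.

\begin{deff}[Rule system]
A \emph{rule system} on $n$ variables is a set of vectors $\rho\in\{-1,0,1\}^n$, each with both zero and nonzero entries, and each with an integer \emph{offset} $c_\rho\in[0,n]$. The entry $\rho_i$ is \emph{violated} at $y\in\{\pm1\}^n$ if $\rho_i=-y_i$. The \emph{score} of $\rho$ is
\[
\score_\rho(y)=c_\rho-3\,\#\{i:\rho_i=-y_i\}.
\]
The \emph{degree} $\Delta$ is the largest number of rules that are nonzero at one variable.

A \emph{run} is a sequence $y^0,\ldots,y^T$ in which consecutive terms differ in exactly one variable and, with $y^{T+1}=y^T$, the following holds for all $t\leq T$ and all $i$. Some rule with $\rho_i=y_i^{t+1}$ has a nonnegative score at $y^t$, and this score exceeds by at least $1$ the score at $y^t$ of every rule with $\rho_i=-y_i^{t+1}$.
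\end{deff}

In words, each variable obeys the best rule that mentions it, and at most one variable wants to change at any time.

\begin{lem}\label{lem:machine}
Let $L,\ell\geq1$ and $z\in\{\pm1\}^\ell$. Let $F:\{\pm1\}^\ell\to\{\pm1\}^\ell$ be a map whose components each depend on a bounded number of arguments. There is a rule system with $n=24L+4\ell$ variables and degree $O(\ell)$ that has a run with $T\geq2^L$, such that $\ell$ designated variables of $y^T$ form the iterate $F^{2^L}(z)$. The system and $y^0$ can be computed in time polynomial in $L$ and $\ell$.
\end{lem}

\begin{rmk}
Simulating a machine under the control of a recursive counter is an idea from the theory of symmetric networks \cite{goles89,orponen96}. The encoding of a bit by a value and a phase is borrowed from self-timed circuits \cite{dean91}. The difficulty here is that all violations have the same cost and the offsets are only of linear size.
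\end{rmk}

\begin{proof}
\emph{Cells.} A cell is a pair of variables. Its \emph{value} is the first variable, and its \emph{phase} is the product of the two. To \emph{write} a cell is to reverse its phase and assign it a value, which flips exactly one variable. If a rule prescribes both variables of a cell, then one of these entries is violated when the phase is wrong, and zero or two are violated when the phase is right.

Level $0$ consists of two registers, with cells $\ca_{0,1},\ldots,\ca_{0,\ell}$ and $\cb_{0,1},\ldots,\cb_{0,\ell}$. For $1\leq j\leq L$, level $j$ consists of cells $\ca_{j,1},\ldots,\ca_{j,6}$ and $\cb_{j,1},\ldots,\cb_{j,6}$. Initially, all phases are $-1$, the register $\cb$ holds $z$, and all other values are $+1$.

Writing $\ca_{0,i}$ assigns it $F_i$ of the register $\cb$, and writing $\cb_{0,i}$ assigns it $F_i$ of the register $\ca$. The cells read in this way are the \emph{inputs} of the written cell. Cells of positive level have no inputs and always receive the value $+1$.

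\emph{The run.} Define words whose letters are cells by
\[
\mathsf W_j=\ca_{j,1}\ca_{j,2}\;\mathsf V_j\;\ca_{j,3}\cdots\ca_{j,6}\;\;\cb_{j,1}\cb_{j,2}\;\mathsf V'_j\;\cb_{j,3}\cdots\cb_{j,6},
\]
where $\mathsf V_1=\ca_{0,1}\cdots\ca_{0,\ell}$, $\mathsf V_1'=\cb_{0,1}\cdots\cb_{0,\ell}$, and $\mathsf V_j=\mathsf V_j'=\mathsf W_{j-1}$ for $j\geq2$. Let $y^t$ be the state after the first $t$ letters of $\mathsf W_L$ have been written. The word $\mathsf W_L$ contains $2^{L-1}$ copies of $\mathsf W_1$. Therefore $T\geq2^L$, and the register $\cb$ ends with $F^{2^L}(z)$.

\emph{Guards and heights.} Let $\mathcal G_j=\{\ca_{j,1},\ca_{j,2},\cb_{j,1},\cb_{j,2}\}$ for $1\leq j\leq L$, and $\mathcal G_{L+1}=\emptyset$. For a cell $v$ of level $j$, put $g(v)=j+1$, except that $g(\ca_{j,3})=g(\cb_{j,3})=j$ when $j\geq1$. The \emph{guard} of $v$ is $\mathcal G_{g(v)}$.

Apart from $\cb_{0,1}$ and the cells $\ca_{j,1}$ with $j\geq0$, every cell is preceded by the same letter wherever it occurs in $\mathsf W_L$. We call this letter its \emph{predecessor}. Let $\mathcal N(v)$ consist of the inputs of $v$ and its predecessor, if any. This set is disjoint from the guard of $v$.

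Give height $0$ to the cells of level $0$ and height $4j$ to those of $\mathcal G_j$. For $j\geq1$ and $3\leq k\leq6$, give height $4j+k-7$ to $\ca_{j,k}$ and $\cb_{j,k}$. By inspection,
\begin{equation}\label{eq:heights}
\hgt(v')\geq\hgt(v)+4\ \text{ for }v'\in\mathcal G_{g(v)},\qquad \hgt(v')\geq\hgt(v)-1\ \text{ for }v'\in\mathcal N(v).
\end{equation}

\emph{Epochs.} Let $g\leq L$. The phase pattern of $\mathcal G_g$ is \emph{pure} if its two $\ca$-cells have a common phase $\sigma_\ca$ and its two $\cb$-cells have a common phase $\sigma_\cb$. Distinct pure patterns differ in at least two cells. When the pattern is not pure, the next letter belongs to $\mathcal G_g$.

An \emph{epoch} of level $g$ is a maximal time interval with a pure pattern. In the \emph{initial} epoch, only letters of levels above $g$ are written. In any other epoch, the letters written are $\mathsf V_g\ca_{g,3}\cdots\ca_{g,6}$ if $\sigma_\ca\neq\sigma_\cb$. If $\sigma_\ca=\sigma_\cb$, they are $\mathsf V'_g\cb_{g,3}\cdots\cb_{g,6}$, followed by letters of levels above $g$. For $g=L+1$, we regard the whole run as one non-initial epoch with the empty pattern. We need two properties.
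\begin{enumerate}
\item[(P1)] If $v$ is written in an epoch of level $g(v)$, it is written there exactly once, and its inputs are not written. Its predecessor is written exactly once, immediately before $v$. If it has no predecessor, $v$ is the first letter of the epoch.
\item[(P2)] Non-initial epochs of level $g$ with the same pattern pass through the same phases on the cells of level at most $g$. In the initial epoch, these phases are those at the end of an epoch with pattern $(-1,-1)$.
\end{enumerate}
Property (P1) is read off the words above. For (P2), the letters of level at most $g$ form a power of $\mathsf W_g$. The word $\mathsf W_g\mathsf W_g$ restores all phases and enters each pure pattern once.

\emph{The rules.} Each variable has two \emph{unit rules}, which prescribe $+1$ and $-1$ for that variable alone. Their offset is the height of its cell.

Next, take a cell $v$, a pattern of its guard under which $v$ is written, and a choice of values for the level-$0$ cells in $\mathcal N(v)$. The corresponding \emph{writing rule} has offset $\hgt(v)+4$ and prescribes the cells of $\mathcal G_{g(v)}\cup\mathcal N(v)\cup\{v\}$ as they are just after such a writing. By (P2), their phases are well defined. They are found by counting letters modulo $2$, so the rules are computable in polynomial time. If a vector arises twice, we keep the larger offset. Each cell has boundedly many writing rules, so the degree is $O(\ell)$.

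\emph{Verification.} We claim the following.
\begin{quote}
If a writing rule $\rho$ for $v$ has at most one violated entry at $y^t$, then it agrees with $y^{t+1}$ on $\mathcal N(v)\cup\{v\}$.
\end{quote}
Suppose first that the pattern of the guard is not pure. Then the only violation is in the guard, and so is the next letter, which proves the claim.

Otherwise, the pattern is the one prescribed by $\rho$. If $v$ is still to be written in this epoch, its phase is wrong, so all the other cells agree with $\rho$. By (P1), $v$ is the next letter, and $y^{t+1}$ agrees with $\rho$. If $v$ has already been written, or the epoch is initial, all phases are right by (P1) and (P2). The number of violations is then even, hence zero, and the next letter is not in $\mathcal N(v)\cup\{v\}$. This proves the claim.

Now let $i$ be a variable whose cell has height $k$, and let $\rho$ be a writing rule for some cell $v$ with $\rho_i=-y_i^{t+1}$. If $i$ lies in $\mathcal N(v)\cup\{v\}$, the claim gives at least two violations, so $\score_\rho(y^t)\leq\hgt(v)-2\leq k-1$. If $i$ lies in the guard of $v$, then \eqref{eq:heights} gives $\score_\rho(y^t)\leq k$, and even $\score_\rho(y^t)\leq k-3$ if $i$ does not flip.

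If $i$ does not flip, all opposing rules thus score at most $k-1$, while a supporting unit rule scores $k$. If $i$ flips, all opposing rules score at most $k$, while the rule describing this writing has one violation and scores $k+1$. Hence, $y^0,\ldots,y^T$ is a run.
\end{proof}

\section{The Settling Time of Hypercomplex-Valued ECNNs}\label{sec:main}

A fundamental memory specifies every neuron. The settling time depends on whether a mixture of memories can imitate an unspecified entry.

\begin{deff}[Blank]
A \emph{blank} for $\St$ consists of distinct states $s_+,s_-\in\St$ and a probability distribution $p$ on $\St$, with mean $\bar m=\sum_mp(m)m$, such that
\begin{enumerate}
\item[(i)] $\B(m,s_+)=\B(m,s_-)$ whenever $p(m)>0$;
\item[(ii)] $\B(s_+,\bar m)\geq\B(s,\bar m)$ for all $s\in\St$.
\end{enumerate}
\end{deff}

Note that $s_-$ then also maximizes $\B(\cdot,\bar m)$. For each pair $s_+,s_-$, the existence of $p$ is a linear feasibility problem.

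\begin{thm}\label{thm:dichotomy}
Let $\St$ be regular and $\alpha>0$. There are constants $c,C>0$, depending only on $\St$ and $\alpha$, with the following properties.
\begin{enumerate}
\item[(a)] If $\St$ has no blank, the asynchronous ECNN makes at most $CN$ moves, for every set of memories, every input, and every update order.
\item[(b)] If $\St$ has a blank, then for all large $N$ there are at most $CN^2$ distinct memories and an input for which the cyclic ECNN makes at least $2^{cN}$ moves. If $\alpha$ exceeds a constant depending on $\St$, the same memories and input can be made to work for every asynchronous order.
\item[(c)] Whether or not $\St$ has a blank, for all large $N$ there are at most $CN^2$ distinct memories and an input for which the synchronous ECNN makes at least $2^{cN}$ moves.
\end{enumerate}
\end{thm}

\begin{rmk}
All three bounds are optimal up to the constants. A single memory can require $N$ asynchronous moves, and no network makes $|\St|^N$ moves.
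\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}(a)]
For distinct $s,s'\in\St$, consider the compact set of distributions $p$ on $\St$ for which $s'$ maximizes $\B(\cdot,\bar m)$. Let $Y=\B(m,s'-s)$, where $m$ has distribution $p$. Then $\E Y\geq0$. If $\E Y_+=0$, where $Y_+=\max(Y,0)$, then $Y$ vanishes on the support of $p$, and $(s',s,p)$ is a blank. By compactness, there is therefore $\kappa>0$ such that $\E Y_+\geq\kappa$ for all such $s$, $s'$, and $p$.

Suppose that a move from $\vetx$ to $\vetx'$ changes $x_i$ from $s$ to $s'$. Let $p(m)$ be the fraction of the total weight carried by the memories with $u_i^\xi=m$. Then $h_i(\vetx)=Z(\vetx)\bar m$, so $p$ is one of the distributions above. By Jensen's inequality,
\[
\frac{Z(\vetx')}{Z(\vetx)}=\E e^{\alpha Y}\geq1+\E\psi(\alpha Y_+)\geq1+\psi(\alpha\kappa).
\]
Between any two states, each weight changes by a factor of at most $e^{\alpha\Gamma N}$, and hence so does $Z$. The number of moves is thus at most
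\begin{equation}\label{eq:fast}
\frac{\alpha\Gamma N}{\log\big(1+\psi(\alpha\kappa)\big)}.\qedhere
\end{equation}
\end{proof}

For the other parts, we use a blank to simulate rule systems. Split the first $rn$ neurons into $n$ consecutive \emph{blocks} of size $r$. Call these neurons \emph{active} and the others \emph{auxiliary}. A state \emph{encodes} $y\in\{\pm1\}^n$ if all neurons of block $i$ equal $s_{y_i}$, for each $i$, and all auxiliary neurons equal $s_+$.

\begin{lem}\label{lem:embed}
Let $\St$ be regular with a blank, and let $\alpha>0$. There is a constant $C_0$, depending only on $\St$, such that the following holds. Given a rule system with $n$ variables and degree $\Delta$, and an integer $r$ with $\alpha r\geq C_0\log(2\Delta)$, there is an ECNN with $O(rn)$ neurons and $O(r\Delta n^2)$ distinct memories that follows every run $y^0,\ldots,y^T$.

Precisely, when started at the encoding of $y^0$ in the synchronous or cyclic mode, it passes through the encodings of all $y^t$ and rests at the last one. All potentials along the way lie in $\mathcal D$. If $r=1$, this holds for every asynchronous order.
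\end{lem}

\begin{proof}
Put $q=\exp(-\alpha(b-\B(s_+,s_-)))<1$, $\theta=q^{-r/3}$, and $\varepsilon=\gamma/(4\Gamma)$. Choose $C_0$ so that the hypothesis implies $\theta\geq\Delta/\varepsilon$. There are at most $\Delta n$ rules.

For a rule $\rho$ and a state $m$ in the support of $p$, define an active word $u(\rho,m)$. On block $i$, it equals $s_{\rho_i}$ if $\rho_i\neq0$, and $m$ otherwise. Regularity and (i) give $m\neq s_\pm$, so these words are distinct.

Consider states $\vetx$ whose active neurons lie in $\{s_+,s_-\}$ and whose auxiliary neurons equal $s_+$. Let $\mis_\rho(\vetx)$ count the neurons that lie in a block $i$ with $\rho_i\neq0$ and differ from $s_{\rho_i}$. Take a memory with active part $u(\rho,m)$, with $s_-$ at $k$ auxiliary positions and $s_+$ at the others. By (i), its weight divided by $e^{\alpha bN}$ is
\[
A_{\rho,m}\,q^{k+\mis_\rho(\vetx)},
\]
where $A_{\rho,m}\in[e^{-O(rn)},1]$ does not depend on $\vetx$.

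Put $t_{\rho,m}=\Lambda p(m)\theta^{c_\rho}/A_{\rho,m}$, with $\Lambda$ chosen so that the largest of these numbers is $1/2$. All of them are then at least $e^{-O(rn)}$. The greedy expansion in powers of $q$ gives $k^*=O(rn)$ and integers $0\leq D_k\leq1/q$, depending on $(\rho,m)$, such that
\begin{equation}\label{eq:digits}
\Big|\sum_{k=1}^{k^*}D_kq^k-t_{\rho,m}\Big|\leq\frac{\varepsilon}{\Delta n\theta^n}\,t_{\rho,m}.
\end{equation}
Use $M$ disjoint groups of auxiliary neurons, each of size $k^*+\lceil1/q\rceil+1$. For each $(\rho,m)$, each $k\leq k^*$, and each group, store $D_k$ distinct memories with active part $u(\rho,m)$ and exactly $k$ auxiliary entries $s_-$, all in that group.

Each group accounts for a fraction $1/M$ of the total weight. The potential of an auxiliary neuron is therefore a positive multiple of $(1-t)s_++ts_-$ with $0\leq t\leq1/M$. For a large enough constant $M$, the function $\phi$ maps it to $s_+$.

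For an active neuron in block $i$, \eqref{eq:digits} shows that the potential is a positive multiple of
\[
h=Q_+s_++Q_-s_-+Q_0\bar m+h',\qquad Q_\sigma=\sum_{\rho:\,\rho_i=\sigma}\theta^{c_\rho}q^{\mis_\rho(\vetx)}.
\]
Here $h'$ is a linear combination of states whose coefficients have absolute sum at most $\varepsilon$. Suppose that, for a sign $\sigma$,
\begin{equation}\label{eq:margin}
Q_\sigma\geq1\quad\text{and}\quad Q_{-\sigma}\leq\varepsilon Q_\sigma.
\end{equation}
Since $s_\sigma$ maximizes $\B(\cdot,\bar m)$, every state $s\neq s_\sigma$ satisfies
\[
\B(s_\sigma-s,h)\geq\gamma Q_\sigma-\Gamma\varepsilon Q_\sigma-\Gamma\varepsilon>0.
\]
Thus $\phi(h)=s_\sigma$.

If $\vetx$ encodes $y^t$, the term of $\rho$ in these sums is $\theta^{\score_\rho(y^t)}$. The definition of a run and $\theta\geq\Delta/\varepsilon$ then give \eqref{eq:margin} with $\sigma=y_i^{t+1}$. This settles the synchronous mode and the case $r=1$.

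In the cyclic mode, the neurons of the one block that should change are visited consecutively. Each of their changes multiplies $Q_\sigma$ by $1/q$ and $Q_{-\sigma}$ by $q$. Hence, \eqref{eq:margin} persists until the whole block has changed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}(b) and (c)]
Apply Lemma \ref{lem:machine} with $\ell=1$ and $F$ the identity. The degree is bounded, so Lemma \ref{lem:embed} applies with a constant $r$, and with $r=1$ if $\alpha$ is large. We get $O(L)$ neurons, $O(L^2)$ memories, and at least $2^L$ moves. To reach any larger $N$, add neurons on which the input and all memories equal $s_+$. This proves (b).

For (c), consider $\St\times\St$ with the form $\B\oplus\B$. This set is regular, and we claim that it always has a blank. The convex hull of $\St$ is connected, so the disjoint open sets $\phi^{-1}(s)\ni s$ do not cover it. Some mean $\bar m=\sum_mp(m)m$ therefore has two maximizers $s\neq t$. The states $(s,t)$ and $(t,s)$, with the distribution giving mass $p(m)$ to $(m,m)$, form a blank.

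Apply Lemma \ref{lem:embed} to $\St\times\St$ in the synchronous mode, and split each neuron into two neurons with states in $\St$. The weights do not change. A potential with a unique maximizer in $\St\times\St$ has both components in $\mathcal D$, so the trajectory does not change either.
\end{proof}

In the slow cases, there is presumably no shortcut to the output. The \emph{recall problem} asks, given the memories, the input, a neuron $i$, and a state $s$, whether $x_i=s$ at the equilibrium that the network reaches.

\begin{thm}\label{thm:pspace}
Let $\St$ be regular with algebraic values $\B(s,t)$, and let $\alpha>0$ be computable in polynomial time. The recall problem is PSPACE-hard in the synchronous mode. It is also PSPACE-hard in the cyclic mode if $\St$ has a blank. For the bipolar ECNN with $e^\alpha$ rational, it is PSPACE-complete in the synchronous mode and solvable in polynomial time in the cyclic mode.
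\end{thm}

\begin{proof}
Encode the configurations of a polynomial-space Turing machine in $\ell$ bits, with a fixed number of bits per tape square. One step of the machine is a map $F$ as in Lemma \ref{lem:machine}. We arrange that halting configurations are fixed and that one designated bit marks acceptance. With $L=\ell$, that bit of $F^{2^L}(z)$ is the answer of the machine.

Apply Lemma \ref{lem:embed} with $r=O(\log\ell)$, using $\St\times\St$ for the synchronous mode. The answer can be read from one neuron at the equilibrium. The memories can be computed in polynomial time, as explained in \ref{app}.

In the last case, the potentials are rational numbers of polynomial size. The trajectory can thus be followed in polynomial space. The set $\{\pm1\}$ has no blank, since (i) never holds, so the cyclic trajectory has polynomial length.
\end{proof}

\section{ECNNs with Random Fundamental Memories}\label{sec:random}

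We now turn to the bipolar ECNN with random memories. The results also cover the \emph{split-sign} ECNN on a Cayley--Dickson algebra of dimension $d\geq2$, whose state set is $\{\pm1\}^d$. Such a network with $N/d$ neurons is a bipolar ECNN with $N$ neurons that are updated in groups of $d$. A group is skipped if one of its potentials vanishes.

\begin{thm}\label{thm:random}
Fix $\alpha>0$ and $0<R<\log2$, and put
\[
R_c=\alpha\tanh\alpha-\log\cosh\alpha.
\]
Store $P=\lfloor e^{RN}\rfloor$ independent uniform vectors of $\{\pm1\}^N$. Let $T_N$ be the largest number of moves of the synchronous bipolar ECNN over all inputs. There are constants $c,C>0$ such that, with probability tending to one,
\begin{enumerate}
\item[(a)] $e^{c\sqrt N}\leq T_N\leq e^{C\sqrt N}$ if $R<R_c$;
\item[(b)] $T_N\leq N^C$ if $R>R_c$.
\end{enumerate}
The same holds for the split-sign ECNN with $N/d$ neurons, in both the synchronous and the cyclic mode. The upper bounds hold for every sequence of update sets.
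\end{thm}

\begin{rmk}
The number $R_c$ is the condensation threshold of the random energy model formed by the weights \cite{derrida81}. This kind of threshold appears in the capacity analysis of Lucibello and M\'ezard \cite{lucibello24}. Since $R_c\to\log2$ as $\alpha\to\infty$, every rate $R$ falls under (a) once $\alpha$ is large.
\end{rmk}

\begin{rmk}
With the same memories, the asynchronous bipolar ECNN makes $O(N)$ moves from every input, by Theorem \ref{thm:dichotomy}(a).
\end{rmk}

Below, ``w.h.p.'' means with probability tending to one. In the bipolar case, the numbers $\eta_\xi$ in \eqref{eq:energy} lie in $2\alpha\mathbb Z$, where $|e^\eta-1|\leq C_\alpha\psi(\eta)$ for some constant $C_\alpha$. Hence, every step satisfies
\begin{equation}\label{eq:variation}
\sum_\xi|w_\xi(\vetx')-w_\xi(\vetx)|\leq C_\alpha\big(Z(\vetx')-Z(\vetx)\big).
\end{equation}

Let $\Ent$ be the binary entropy in nats. Define $\delta\in(0,1/2)$ by $R=\log2-\Ent(\delta)$, and put
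\[
\lambda=\frac{1-\delta}{\delta}>1,\qquad q=e^{-2\alpha},\qquad k_0=\lfloor\delta N\rfloor.
\]
The weight $w_\xi(\vetx)$ is proportional to $q^{\dist(\vetu^\xi,\vetx)}$, where $\dist$ is the Hamming distance. Since $R_c=\log2-\Ent(q/(1+q))$, the condition $R<R_c$ is equivalent to $\lambda q<1$.

We use the standard bounds $e^{N\Ent(k/N)}/(N+1)\leq\binom Nk\leq e^{N\Ent(k/N)}$. By concavity and $\Ent'(\delta)=\log\lambda$, the expected number of memories at distance $k$ from a given state satisfies
\begin{equation}\label{eq:nu}
\nu_k=P\binom Nk2^{-N}\leq\lambda^{k-k_0}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:random}(a)]
Normalize the weights as $w_\xi(\vetx)=q^{\dist(\vetu^\xi,\vetx)-k_0}$.

\emph{Step 1: the energy has few approximate values.} Fix $\vetx$. Let $X_\xi=(k_0-\dist(\vetu^\xi,\vetx))_+$, and let $Z_0$ be the total weight of the memories with $X_\xi=0$. Independence, \eqref{eq:nu}, and $e^w\leq1+2w$ on $[0,1]$ give
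\[
\E\lambda^{\frac12\sum_\xi X_\xi}\leq\exp\Big(\sum_{j\geq1}\lambda^{-j/2}\Big),\qquad \E e^{Z_0}\leq\exp\Big(2\sum_{j\geq0}(\lambda q)^j\Big).
\]
Both bounds are constants. By Markov's inequality and a union bound, w.h.p.\ all $2^N$ states satisfy $\sum_\xi X_\xi=O(N)$ and $Z_0\leq2N$.

The positive $X_\xi$ determine $Z-Z_0$, and they form a partition of an integer of size $O(N)$. An integer $k$ has at most $\exp(\pi\sqrt{2k/3})$ partitions \cite[Theorem 14.5]{apostol76}. The range of $Z$ is therefore covered by $e^{O(\sqrt N)}$ intervals of length $2N$.

\emph{Step 2: few potentials are small.} Choose an integer $g$ with $q^g\leq1/3$. Put $J=\lceil\sqrt N\rceil$ and $\vartheta=q^{2gJ}/3$. We show that, w.h.p., every state has fewer than $M=\lceil C'\sqrt N\rceil$ neurons with $|h_i|\leq\vartheta$, where $C'$ is a large constant.

Fix $\vetx$ and consider the distances $k_0+g(J+j)$ for $1\leq j\leq J$. At each of them, the expected number of memories is $e^{\Omega(\sqrt N)}$. So all these distances are attained, except with probability $o(2^{-N})$. Condition on the distances of all memories from $\vetx$, select the first memory at each of these $J$ distances, and condition also on the unselected memories. The selected ones are then independent and uniform on their Hamming spheres.

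Their weights $q^{g(J+j)}$ decrease by a factor of at least $3$ each time, so their $2^J$ signed sums are at least $3\vartheta$ apart. For each neuron $i$, at most one choice of the $J$ selected entries therefore gives $|h_i|\leq\vartheta$.

A uniform point on the sphere of radius $k$ is obtained by flipping coordinates independently with probability $k/N$, and conditioning on an event of probability at least $1/(N+1)$. Here $\delta\leq k/N\leq1/2$. Such a point thus takes prescribed values on $M$ given coordinates with probability at most $(N+1)(1-\delta)^M$. The probability that $M$ given neurons all have $|h_i|\leq\vartheta$ is at most
\[
\big((N+1)(1-\delta)^M\big)^J\leq8^{-N}.
\]
A union bound over the states and the sets of neurons completes this step.

\emph{Step 3: counting states.} By Step 1, the range of $Z$ is covered by $e^{O(\sqrt N)}$ intervals of length $\vartheta/C_\alpha$. Since $Z$ never decreases, a trajectory visits each interval during one stretch of time. By \eqref{eq:variation}, every potential stays within $\vartheta$ of its value at the start of the stretch.

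By Step 2, all but at most $M$ neurons therefore keep the sign of their potential, and each of them changes at most once. The stretch contains at most $(N+1)2^M$ distinct states. Since no state is revisited, there are $e^{O(\sqrt N)}$ moves in total.
\end{proof}

For the lower bound, we find a rule system among the random memories. We use Reimer's inequality \cite{reimer00}, which states the following. Let $E$ and $E'$ be events in a finite product probability space. The probability that there are disjoint sets of coordinates whose values force $E$ and $E'$, respectively, is at most $\Pr[E]\Pr[E']$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:random}(a)]
Take the system of Lemma \ref{lem:machine} with $\ell=1$, $F$ the identity, and $L=\lfloor\epsilon\sqrt N\rfloor$. The constant $\epsilon>0$ is chosen in Step 3, and the other constants do not depend on it. The system has $n=24L+4$ variables and bounded degree $\Delta$. Fix a multiple $r$ of $3d$ with $\theta:=q^{-2r/3}\geq2\Delta$, taking $d=1$ for the bipolar network.

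\emph{Step 1: the configuration we look for.} The first $2rn$ neurons are active. They form $n$ blocks of $r$ pairs, and the value $\sigma$ of a variable is encoded by $(\sigma,-\sigma)$ in each pair of its block. The other $N'=N-2rn$ neurons are auxiliary, and $\dist'$ denotes the distance on them. Choose an integer $C_1$ with $2^{2r}\lambda^{-C_1}\leq1/e$, and put $k_1=k_0-C_1n$.

A \emph{slot} consists of an active word and a distance. Given $z\in\{\pm1\}^{N'}$, a memory \emph{fills} the slot if it has that active word and its auxiliary part is at that distance from $z$. For each rule $\rho$ and each sign $\sigma$, create a slot as follows. The pairs of block $i$ are $(\rho_i,-\rho_i)$ if $\rho_i\neq0$, and $(\sigma,\sigma)$ otherwise. The distance is
\[
k_1-r\,\#\{i:\rho_i=0\}-\tfrac{2r}3c_\rho.
\]
Also create \emph{anchor} slots by the same recipe, with $\rho=0$ and $c_\rho=2n$, taking $n$ copies for each sign. In all there are $\mu=O(n)$ slots, with distances between $k_0-O(n)$ and $k_1$.

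For a set $I$ of $\mu$ indices, let $E(z,I)$ be the following event: the memories in $I$ fill the slots bijectively, and at each auxiliary position a strict majority of the $2n$ anchors agree with $z$. Let $E(z)=\bigcup_IE(z,I)$ and
\[
Y(z,I)=\sum_{\xi\notin I}\min\big(1,q^{\dist'(\vetu^\xi,z)-k_1}\big).
\]
Call $z$ \emph{good} if, for some $I$, the event $E(z,I)$ holds and $Y(z,I)<1$.

\emph{Step 2: a good $z$ gives a slow input.} Normalize the weights as $q^{\dist(\vetu^\xi,\vetx)-k_1}$. Consider states with auxiliary part $z$ whose active pairs all have the form $(\sigma,-\sigma)$. The memories outside $I$ have total weight less than $1$.

A pair $(\sigma,\sigma)$ is at distance $1$ from every such pair. So both memories of a rule $\rho$ have weight $\theta^{c_\rho}q^{2\mis_\rho}$, where $\mis_\rho$ counts the pairs that contradict $\rho$. This weight equals $\theta^{\score_\rho(y)}$ at the encoding of $y$. Every anchor has weight $\theta^{2n}$.

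At an auxiliary neuron, the anchors contribute at least $2\theta^{2n}$ in the direction of $z$, and all other memories contribute at most $2\Delta n\theta^n+1$ in absolute value. These neurons therefore stay fixed.

At a pair in block $i$, the anchors cancel exactly, and so do the two memories of each rule with $\rho_i=0$. Let $Q_\pm$ be the sum of $\theta^{c_\rho}q^{2\mis_\rho}$ over the rules with $\rho_i=\pm1$. The two potentials of the pair are $2(Q_+-Q_-)$ and $-2(Q_+-Q_-)$, up to errors smaller than $1$. At the encoding of $y^t$, we have $Q_\sigma\geq1$ and $Q_{-\sigma}\leq Q_\sigma/2$ for $\sigma=y_i^{t+1}$. The pair thus becomes $(\sigma,-\sigma)$, and the synchronous network follows the run.

For $d\geq2$, each active hypercomplex neuron consists of whole pairs from one block. In the cyclic mode, the two inequalities persist while a block changes, as in Lemma \ref{lem:embed}. In all cases, there are at least $2^L$ moves.

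\emph{Step 3: the probability that a given $z$ is good.} Let $\Sigma=\sum_I\Pr[E(z,I)]$, which does not depend on $z$. A memory fills a slot of distance $k$ with probability $\binom{N'}k2^{-N}$. Since $N-N'$ and $k_0-k$ are $O(n)$, the entropy bounds show that this is at least $e^{-O(n)}/P$.

Condition on the slots being filled in a specified order. At each auxiliary position, the anchors then disagree with $z$ independently, with probability at most $\delta+o(1)<1/2$. By Hoeffding's inequality, the majority condition fails with probability at most $Ne^{-\Omega(n)}=o(1)$. Consequently,
\[
\Sigma\geq\frac12\binom P\mu\Big(\frac{e^{-O(n)}}P\Big)^\mu\geq e^{-O(n^2)}.
\]
Choose $\epsilon$ so small that $\Sigma\geq e^{-RN/3}$ for large $N$.

By \eqref{eq:nu}, the expected number of memories with $\dist'(\vetu^\xi,z)=k$ is at most
\begin{equation}\label{eq:nuprime}
2^{2rn}\nu_k\leq e^{-n}\lambda^{k-k_1}.
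\end{equation}
Since $\lambda>1$ and $\lambda q<1$, it follows that $\E Y(z,I)=O(e^{-n})$. Moreover, $Y(z,I)$ is independent of $E(z,I)$.

The events $E(z,I)\cap\{Y(z,I)<1\}$ are disjoint, because on such an event $I$ is exactly the set of memories with $\dist'\leq k_1$. Hence, $z$ is good with probability $(1-o(1))\Sigma$. The probability $\pi=\Pr[E(z)]$ lies between this number and $\Sigma$. Therefore
\begin{equation}\label{eq:notgood}
\pi\geq\tfrac12e^{-RN/3},\qquad \Pr[E(z)\text{ holds and $z$ is not good}]=o(\pi).
\end{equation}

\emph{Step 4: some $z$ is good.} Let $X$ be the fraction of the points $z$ for which $E(z)$ holds. Suppose that $E(z)$ and $E(z')$ both hold. Then either some memory has $\dist'\leq k_1$ from both $z$ and $z'$, or the two events are forced by disjoint sets of memories.

By \eqref{eq:nuprime}, a uniform $z$ has $\dist'\leq k_1$ from a given memory with probability at most $1/P$. Averaging over independent uniform $z,z'$ and applying Reimer's inequality, we get
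\[
\E X^2\leq\pi^2+P\cdot P^{-2}=(1+o(1))\pi^2.
\]
Since $\E X=\pi$, Chebyshev's inequality gives $X\geq\pi/2$ w.h.p. By \eqref{eq:notgood} and Markov's inequality, the fraction of points that satisfy $E(z)$ without being good is w.h.p.\ less than $\pi/2$. So a good point exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}(b)]
Divide the weights \eqref{eq:model} by $P\cosh^N\alpha$. For fixed $\vetx$, we then have $\E Z=1$, $\E h_i=x_i\tanh\alpha$, and
\[
\sum_\xi\E w_\xi^{1+s}=P^{-s}\Big(\frac{\cosh((1+s)\alpha)}{\cosh^{1+s}\alpha}\Big)^N.
\]
As a function of $s$, the exponential rate of this expression vanishes at $0$ and has derivative $R_c-R<0$ there. Fix $s>0$ for which the expression is $e^{-\Omega(N)}$.

Call a memory \emph{heavy} at $\vetx$ if $w_\xi(\vetx)>N^{-4}$. Both the expected number and the expected total weight of the heavy memories are $e^{-\Omega(N)}$. The probability of $j$ or more heavy memories is at most the $j$th power of their expected number. So, for some constant $j$, w.h.p.\ no state has more than $j$ of them.

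Define $\tilde Z$ and $\tilde h_i$ like $Z$ and $h_i$, with $\min(w_\xi,N^{-4})$ in place of $w_\xi$. Each is a sum of independent terms bounded by $N^{-4}$, with total variance at most $N^{-4}$. By Bernstein's inequality, it deviates from its mean by more than $1/N$ with probability $e^{-\Omega(N^2)}$. Thus, w.h.p., for all $\vetx$ and $i$,
\[
|\tilde Z(\vetx)-1|\leq2/N,\qquad|\tilde h_i(\vetx)-x_i\tanh\alpha|\leq2/N.
\]
The difference $Z-\tilde Z$ is determined by the distances to the heavy memories. The range of $Z$ is therefore covered by $(N+2)^j$ intervals of length $4/N$.

A move flips some $x_i$, and so changes $\tilde h_i$ by at least $\tanh\alpha$. Truncation does not increase differences between weights. By \eqref{eq:variation}, the move increases $Z$ by at least $(\tanh\alpha)/C_\alpha>4/N$. Each interval thus contains at most one state of the trajectory.
\end{proof}

\begin{rmk}
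The slow inputs are special. Let $R<R_c$, and corrupt $\vetu^1$ in a fraction $\delta'<\delta$ of its entries, independently of the other memories. By \eqref{eq:nu}, the other memories w.h.p.\ have total weight $e^{-\Omega(N)}$ relative to $\vetu^1$, so recall takes one step. The long transients thus occur in networks that work well as associative memories.
\end{rmk}

\section{Examples}\label{sec:examples}

Let us apply Theorem \ref{thm:dichotomy} to the models of \cite{valle20}. In each example, $\B$ is the Euclidean inner product and $\St$ is regular.

\subsection{Bipolar ECNNs}

The set $\{\pm1\}$ has no blank. When a neuron flips, more than half of the total weight is multiplied by $e^{2\alpha}$ and the rest by $e^{-2\alpha}$. So $Z$ grows by a factor greater than $\cosh2\alpha$, and the asynchronous network makes at most
\[
\frac{2\alpha N}{\log\cosh2\alpha}
\]
moves. In contrast, $\{\pm1\}^2$ has a blank. Updating just two neurons at a time can therefore take exponentially long.

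\subsection{Complex-Valued and Hyperbolic-Valued Multistate ECNNs}

Let $\St$ be the set of $K$th roots of unity, so that $\phi$ is the complex signum function. If $K\geq4$ is even, the states $s_\pm=e^{\pm2\pi\ii/K}$ and the uniform distribution on $\{1,-1\}$ form a blank, with $\bar m=0$.

Now let $K$ be odd. Condition (i) confines the support of $p$ to two antipodal points of the unit circle, and at most one of them is a state. Then $\bar m$ is a state, which is the unique maximizer of $\B(\cdot,\bar m)$. So there is no blank.

In particular, the resolution factor $K=256$ used for gray-scale images in \cite{valle20} allows exponentially long asynchronous transients, whereas $K=257$ allows only $O(N)$ moves. Hyperbolic numbers with the trivial reverse-involution give the same form $\B$, and hence the same conclusions.

\subsection{Quaternion-Valued Multistate ECNNs}

The state set of the twin-multistate activation function is the product of two copies of the $K$th roots of unity. By the proof of Theorem \ref{thm:dichotomy}(c), it has a blank for every $K\geq2$. Thus, both update modes can be exponentially slow.

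\subsection{ECNNs on Cayley--Dickson Algebras}

For $d\geq2$, the split-sign state set $\{\pm1\}^d$ is also a product of two equal sets, so it has a blank. The octonion-valued ECNN can therefore be exponentially slow in the asynchronous mode, although the bipolar ECNN storing the same bits cannot.

The criterion also suggests a remedy. Use the states $\sum_{j=0}^{d-1}\pm2^{j/2}\ii_j$, where $\ii_0=1$. The activation function still reads the sign of each component. However, $\B(m,s_+-s_-)$ is now a nonempty signed sum of distinct powers of $2$, and never vanishes. The rescaled asynchronous network makes $O(N)$ moves.

\section{Concluding Remarks}\label{sec:concluding}

In this paper, we showed that the stability theorem for ECNNs covers two very different behaviors. Without a blank, each asynchronous move multiplies $Z$ by at least a fixed factor greater than one, and the number of moves is linear. With a blank, memories can cancel one another on chosen neurons, and the network can carry out polynomial-space computations. Synchronous updating always makes such cancellations available. Random memories provide them on a scale of $\sqrt N$ neurons when $R<R_c$.

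Our lower bounds concern the worst input and a fixed $\alpha$, which is the regime of exponential capacity. They do not apply to the scaling $\alpha\propto1/N$ of the large experiments in \cite{valle20}, for which \eqref{eq:fast} gives $O(N^2)$ asynchronous moves in the absence of a blank. The critical rate $R=R_c$ remains open, as does the analogue of Theorem \ref{thm:random} for general state sets.

\appendix
\section{Some Remarks on the Computation of the Memories}\label{app}

Theorem \ref{thm:pspace} requires the memories of Lemma \ref{lem:embed} to be computable in polynomial time. For fixed $s_\pm$, the conditions on $p$ are linear with algebraic coefficients. Thus $p$ may be taken algebraic, and it is fixed once and for all. The numbers $q$ and $t_{\rho,m}$ can then be approximated to polynomially many bits in polynomial time.

Replace them by rationals within $e^{-Ck^*}$, for a large constant $C$, and compute the greedy digits exactly for these rationals. The digits are at most $1/q+1$, which the size of the groups allows. With the true values of $q$ and $t_{\rho,m}$, they satisfy $|\sum_kD_kq^k-t_{\rho,m}|=O(q^{k^*})$. Increasing $k^*$ by a constant then gives \eqref{eq:digits}.

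\end{document}
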